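\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf\LARGE Impulsive Feedback with a Releasable Hormone Pool: Sharp Uniqueness Conditions for Cascades of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The impulsive Goodwin's oscillator with a releasable hormone pool is studied for a linear cascade of arbitrary order under monotone negative feedback. For three compartments and a release function of slope at most one, its 1-cycle is known to be unique and to depend monotonically on the pool parameters. Here, for each order and each slope bound, we find all frequency modulation functions that guarantee these properties regardless of the rate constants. No restriction on the frequency modulation is needed exactly when the order is at most three and the slope bound is at most two. For slopes up to two, the properties also hold in every order if the inter-pulse intervals are at least the mean transit time of the cascade, or at least three times the transit time with the two slowest compartments omitted. Both constants are optimal. In contrast, every cascade of order four or higher has arbitrarily many stable 1-cycles under suitable feedback and slow pool degradation.
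\end{abstract}

\section{Introduction}
A pulse-modulated controller acts on a continuous plant at isolated instants, choosing the size of each impulse and the waiting time until the next one from the measured output. The hypothalamus regulates testosterone (Te) in this manner. Bursts of gonadotropin-releasing hormone (GnRH) drive the secretion of luteinizing hormone (LH) and then of Te, which makes the later bursts smaller and sparser. In older men, the bursts are weaker and more frequent than in young men~\cite{VKL09}.

The Impulsive Goodwin's Oscillator (IGO) describes this loop by a cascade of three linear compartments. It has exactly one 1-cycle, that is, one periodic solution with a single impulse per period~\cite{Aut09}. Longer cascades appear when intermediate substances, or transit compartments representing delays, are included. Proskurnikov, Runvik, and Medvedev~\cite{PRM24} related uniqueness for a cascade of order $m$ to the sign of an expression in polylogarithms. They proved uniqueness for $m\le10$, found three coexisting 1-cycles for $m=11$, and gave sufficient conditions for higher orders that require long inter-pulse intervals or slowly varying frequency modulation. The supply of GnRH is unlimited in these models.

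The work closest to the present one is that of Proskurnikov and Medvedev~\cite{PM26}, who added a finite releasable pool to the IGO with $m=3$. Their main theorem gives existence of a 1-cycle. If the released amount grows with the pool content at a slope not exceeding one, it also gives uniqueness and monotonicity in the pool parameters. In particular, slower replenishment yields weaker and more frequent pulses, as seen in aging. The proof relies on a convexity property specific to three compartments, and leaves open how far the conclusions extend.

This paper determines their exact range and makes three contributions. First, for every order and slope bound, a necessary and sufficient condition on the frequency modulation is obtained for uniqueness and monotonicity to hold at all rate constants. It contains the theorem of~\cite{PM26} and shows that the optimal slope bound there is two. Second, for slopes up to two, a sufficient condition with optimal constants is found that restricts neither the order nor the steepness of the frequency modulation. Third, every cascade with $m\ge4$ is shown to be multistable for suitable feedback and pool degradation rate. The pool thus lowers the largest order with unconditional uniqueness from ten to three.

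\section{Model equations}
The model is that of~\cite{PM26}, with $m\ge1$ compartments in place of three.

\paragraph*{Pool and downstream dynamics}
The pool content $x_r$ and the vector of concentrations $X\in\mathbb R_+^m$, where $\mathbb R_+=[0,\infty)$, evolve between pulses as
\begin{equation}\label{eq:flow}
\dot x_r=-a_rx_r+v,\qquad \dot X=AX,\qquad y=CX.
\end{equation}
Here $v>0$ and $a_r>0$ are the replenishment and degradation rates of the pool. The matrix $A$ is lower bidiagonal, with diagonal $-a_1,\dots,-a_m<0$ and subdiagonal $g_1,\dots,g_{m-1}>0$. We call it a \emph{cascade of order $m$}; the rates $a_i$ need not be distinct. Further, $C=[0,\dots,0,1]$ and $B=[1,0,\dots,0]^\top$.

The mean transit time of the cascade is
\[
\mu\triangleq 1/a_1+\dots+1/a_m.
\]
The same sum with its two largest terms removed is denoted by $\mu_f$, with $\mu_f=0$ for $m\le2$.

\paragraph*{Pulse timing and hormone release}
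The release instants $t_k$ and the released amounts $\lambda_k$ obey
\begin{equation}\label{eq:jump}
\begin{aligned}
t_{k+1}&=t_k+\Phi(y(t_k^-)),\\
\lambda_k&=F(x_r(t_k^-),y(t_k^-)),\\
x_r(t_k^+)&=x_r(t_k^-)-\lambda_k,\\
X(t_k^+)&=X(t_k^-)+\beta\lambda_kB,
\end{aligned}
\end{equation}
where $\beta>0$. \emph{Throughout the paper, $\Phi:\mathbb R_+\to(0,\infty)$ is continuous and nondecreasing. The function $F(\xi,\theta)$ is continuous on $\mathbb R_+^2$, nondecreasing in $\xi$, nonincreasing in $\theta$, and satisfies}
\begin{equation}\label{eq:adm}
F(0,\theta)=0,\qquad 0<F(\xi,\theta)\le\xi\quad\text{for }\xi>0.
\end{equation}
For $\kappa>0$, the class $\mathcal F_\kappa$ consists of those $F$ for which, in addition,
\[
F(\xi_2,\theta)-F(\xi_1,\theta)\le\kappa(\xi_2-\xi_1)\quad\text{whenever }\xi_2\ge\xi_1.
\]
The uniqueness result of~\cite{PM26} concerns continuously differentiable members of $\mathcal F_1$.

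Slopes above one arise when release is cooperative. For instance, let $\bar F$ be continuous, positive, and nonincreasing, with $\bar F(0)=1$, and let
\begin{equation}\label{eq:coop}
F(\xi,\theta)=\bar F(\theta)\frac{\xi^{n+1}}{\xi_0^n+\xi^n},\qquad n>1,\ \xi_0>0.
\end{equation}
The maximal slope is $(n+1)^2/(4n)$. Hence this function never belongs to $\mathcal F_1$, but belongs to $\mathcal F_2$ for $n\le3+2\sqrt2$.

\section{1-cycles: Existence, Uniqueness, and Multiplicity}

\subsection{The return map and the scalar equation}
We begin with the reduction from~\cite{PM26}, which does not depend on the order. The return map sends a pre-pulse state $(x_r,X)\in\mathbb R_+^{m+1}$ to
\begin{equation}\label{eq:Q}
\mathcal Q(x_r,X)=
\begin{bmatrix}
\e^{-a_rT}(x_r-\lambda)+\frac{v}{a_r}(1-\e^{-a_rT})\\
\e^{AT}(X+\beta\lambda B)
\end{bmatrix},
\end{equation}
where $T=\Phi(CX)$ and $\lambda=F(x_r,CX)$. We identify 1-cycles with fixed points of $\mathcal Q$ and write $y^*,\lambda^*,T^*$ for their pre-pulse output, amplitude, and period.

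Let $h(t)=C\e^{At}B$ be the impulse response of the cascade, and put
\begin{gather*}
R(T)\triangleq\sum_{k\ge1}h(kT)>0,\qquad
\Lambda(\theta)\triangleq\frac{\theta}{\beta R(\Phi(\theta))},\\
c(\theta)\triangleq\frac1{\e^{a_r\Phi(\theta)}-1},\qquad
P(\theta)\triangleq\frac v{a_r}-c(\theta)\Lambda(\theta).
\end{gather*}
Notice that $c$ is nonincreasing and that $\Lambda$ does not involve $v$ or $a_r$. Extend $F$ by zero to $\xi<0$ and define
\begin{equation}\label{eq:H}
H(\theta)\triangleq F(P(\theta),\theta)-\Lambda(\theta),\qquad\theta\ge0.
\end{equation}

\begin{proposition}\label{prop:exist}
All 1-cycles have positive fixed points and correspond one-to-one to the zeros $y^*$ of $H$. The set of zeros is nonempty and has a least and a greatest element. For each of these two 1-cycles, $y^*$ and $T^*$ are nondecreasing in $v$ and nonincreasing in $a_r$. The monotonicity of $y^*$ is strict if $F$ is strictly increasing in $\xi\ge0$.
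\end{proposition}

No slope bound is needed so far. Uniqueness is governed by the function
\[
S_\kappa(\theta)\triangleq\bigl(1+\kappa c(\theta)\bigr)\Lambda(\theta).
\]
The case $\kappa=1$ of the sufficiency part below is the argument used in~\cite{PM26}.

\begin{proposition}\label{prop:crit}
Fix $A,\Phi,\beta,a_r$, and $\kappa$. The 1-cycle is unique for all $v>0$ and all $F\in\mathcal F_\kappa$ if and only if $S_\kappa$ is strictly increasing. In this case, $\Lambda$ is strictly increasing too.
\end{proposition}

Call the pair $(A,\Phi)$ \emph{$\kappa$-regular} if system~\eqref{eq:flow},~\eqref{eq:jump} has exactly one 1-cycle for all $\beta,v,a_r>0$ and all $F\in\mathcal F_\kappa$. Since $\lambda^*=\Lambda(y^*)$ and $T^*=\Phi(y^*)$, the two propositions show that regularity entails all the conclusions of~\cite[Theorem~1]{PM26}.

\begin{corollary}\label{cor:mono}
Let $(A,\Phi)$ be $\kappa$-regular and $F\in\mathcal F_\kappa$. Then $y^*,\lambda^*,T^*$ are nondecreasing in $v$ and nonincreasing in $a_r$. For $F$ strictly increasing in $\xi\ge0$, the monotonicity of $y^*$ and $\lambda^*$ is strict, and so is that of $T^*$ if $\Phi$ is also strictly increasing.
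\end{corollary}

\subsection{Sharp conditions for uniqueness and monotonicity}
Two constants enter the main result, one for the cascade and one for the pool. For $x,s>0$, introduce the polylogarithms $L_n(x)=\sum_{k\ge1}k^n\e^{-kx}$ and set
\begin{align*}
\varepsilon_m(x)&\triangleq m-\frac{xL_m(x)}{L_{m-1}(x)},&
\alpha_m&\triangleq\sup_{x>0}\varepsilon_m(x),\\
p_\kappa(s)&\triangleq\frac{\kappa s\e^s}{(\e^s-1)(\e^s-1+\kappa)},&
\delta_\kappa&\triangleq\sup_{s>0}p_\kappa(s)-1.
\end{align*}

\begin{proposition}\label{prop:const}
One has $\alpha_m=0$ for $m\le3$,
\[
0<\alpha_m\le(1-\ln2)m\quad\text{for }m\ge4,
\]
and $\alpha_m/m\to1-\ln2$ as $m\to\infty$. Also, $\delta_\kappa=0$ for $\kappa\le2$, and $0<\delta_\kappa\le\kappa/2-1$ for $\kappa>2$.
\end{proposition}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $\kappa>0$.
\begin{enumerate}
\item Given $\Phi$, the pair $(A,\Phi)$ is $\kappa$-regular for every cascade $A$ of order $m$ if and only if
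\begin{equation}\label{eq:main}
\theta\mapsto\frac{\theta}{\Phi(\theta)^{\alpha_m+\delta_\kappa}}\quad\text{is nondecreasing.}
\end{equation}
\item Given a cascade $A$ of order $m$, the pair $(A,\Phi)$ is $\kappa$-regular for every $\Phi$ if and only if $m\le3$ and $\kappa\le2$.
\item If $\kappa\le2$ and
\begin{equation}\label{eq:dwell}
\Phi(0)\ge\min\{\mu,\,3\mu_f\},
\end{equation}
then $(A,\Phi)$ is $\kappa$-regular. Over cascades of all orders, neither constant can be lowered: for each $\sigma\in(0,1)$, $\kappa$-regularity fails for some pair with $\Phi(0)\ge\sigma\mu$ and for some pair with $\Phi(0)\ge3\sigma\mu_f$.
\end{enumerate}
\end{theorem}

For differentiable $\Phi$, condition~\eqref{eq:main} reads
\begin{equation}\label{eq:elast}
(\alpha_m+\delta_\kappa)\,\theta\,\Phi'(\theta)\le\Phi(\theta)\qquad\forall\theta>0.
\end{equation}
The exponent vanishes for $m=3$, $\kappa=1$, which together with Corollary~\ref{cor:mono} recovers the uniqueness and monotonicity proved in~\cite{PM26}.

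\begin{remark}[The IGO without a pool]
With a continuous, positive, nonincreasing amplitude modulation $F(\theta)$ and no pool, the 1-cycles solve $F(\theta)=\Lambda(\theta)$. The proof of Theorem~\ref{thm:main} shows that $\Lambda$ is strictly increasing if~\eqref{eq:dwell} holds or if $\theta\,\Phi(\theta)^{1-\alpha_m}$ is nondecreasing. Either condition therefore gives uniqueness for the model of~\cite{PRM24} in any order.
\end{remark}

\subsection{Coexistence of orbitally stable 1-cycles}
For $m\ge4$, uniqueness can fail for every release function that is unbounded in $\xi$, and the additional cycles can be attracting. As in~\cite{PM26}, orbital stability is established through Schur stability of the Jacobian of $\mathcal Q$.

\begin{theorem}\label{thm:multi}
Fix any cascade of order $m\ge4$, any $\beta,v>0$, and an integer $N\ge2$. There is a smooth bounded $\Phi$ with the following properties.
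\begin{enumerate}
\item If $F(\xi,\theta)\to\infty$ as $\xi\to\infty$ for each $\theta$, then at least $2N-1$ distinct 1-cycles exist for all $a_r$ below a positive threshold depending on $F$.
\item If $F(\xi,\theta)=\kappa\xi$ with $0<\kappa\le1$, then at least $N$ of these cycles are orbitally stable.
\end{enumerate}
\end{theorem}

The systems in statement 2) satisfy every hypothesis of~\cite[Theorem~1]{PM26} except $m=3$.

\section{Example}
Consider the Hill-type frequency modulation
\[
\Phi(\theta)=k_1+k_2\frac{(\theta/\theta_0)^n}{1+(\theta/\theta_0)^n},\qquad r\triangleq\sqrt{1+k_2/k_1},
\]
with positive parameters. The ratio $\theta\Phi'/\Phi$ is maximal at $(\theta/\theta_0)^n=1/r$, so that~\eqref{eq:elast} becomes
\[
(\alpha_m+\delta_\kappa)\,n\,\frac{r-1}{r+1}\le1.
\]
For orientation, numerical evaluation gives $\alpha_4\approx0.012$, $\alpha_5\approx0.066$, and $\alpha_6\approx0.16$; these values are not used below.

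The Te model in~\cite{PM26} has $k_1=60$, $k_2=40$, and $n=2$, for which it suffices that $\alpha_m+\delta_\kappa\le3.93$. By Proposition~\ref{prop:const}, uniqueness and monotonicity hold at all rate constants if $m\le12$ and $\kappa\le2$, and also if $m=3$ and $\kappa\le9.8$.

The rates used there are $0.46$, $0.0114$, and $0.0115~\mathrm{min}^{-1}$, whence $\mu_f<2.2$~min. Condition~\eqref{eq:dwell} allows $\mu_f\le20$~min. Any number of transit compartments with total mean time up to $17.8$~min can thus be inserted. For every $\Phi\ge60$ and every $F\in\mathcal F_2$, including~\eqref{eq:coop} with exponent up to $5.8$, the 1-cycle remains unique and Corollary~\ref{cor:mono} applies.

\section*{CONCLUSIONS}
For the IGO with a releasable pool and monotone feedback, uniqueness and monotonicity of the 1-cycle at all rate constants have been reduced to one exact condition on the frequency modulation. The condition is void precisely for at most three compartments and release slopes of at most two. Every longer cascade can be made multistable. For slopes up to two, however, coexistence of 1-cycles is excluded when the compartments other than the two slowest take at most a third of the shortest inter-pulse interval. Whether the unique 1-cycle attracts other solutions is a separate question, not addressed here.

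\section{Proofs}

\subsection{Preliminaries}
The central object is
\[
U(T)\triangleq TR(T),
\]
the stationary pre-pulse output under periodic dosing at unit average rate. Since $h$ and its derivatives decay exponentially, $U$ is real-analytic on $(0,\infty)$, decays exponentially, and
\begin{equation}\label{eq:Uprime}
U'(T)=\sum_{k\ge1}\bigl[h(kT)+kTh'(kT)\bigr].
\end{equation}

\paragraph{Comparison with equal rates}
Up to the factor $g=g_1\cdots g_{m-1}$, the function $h$ is the convolution of $\e^{-a_1t},\dots,\e^{-a_mt}$. Rescaling the convolution variables gives
\begin{equation}\label{eq:HG}
h(t)=g\,t^{m-1}\int_\Delta\e^{-\bar a(\nu)t}\,d\nu,\qquad \bar a(\nu)=\sum_i\nu_ia_i,
\end{equation}
where $\Delta=\{\nu\ge0:\sum\nu_i=1\}$ and $d\nu=d\nu_1\cdots d\nu_{m-1}$ (a unit point mass if $m=1$). This is the Hermite--Genocchi formula~\cite{DeBoor2005}. The next lemma is a quantitative version of the reduction to polylogarithms in~\cite{PRM24}.

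\begin{lemma}\label{lem:avg}
For every cascade of order $m$, the ratio $TU'(T)/U(T)$ is at most $\alpha_m$ and tends to zero as $T\to0$. If all $a_i$ equal $a$, it coincides with $\varepsilon_m(aT)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:HG} and the identity $L_{m-1}'=-L_m$,
\begin{align*}
U(T)&=g\int_\Delta T^mL_{m-1}(\bar aT)\,d\nu,\\
TU'(T)&=g\int_\Delta\varepsilon_m(\bar aT)\,T^mL_{m-1}(\bar aT)\,d\nu.
\end{align*}
The ratio is thus a weighted mean of $\varepsilon_m(\bar aT)$. Finally, $L_n(x)\sim n!/x^{n+1}$ as $x\to0$, so that $\varepsilon_m(0^+)=0$.
\end{proof}

\paragraph{An obstruction for four or more compartments}
The identity behind the next lemma is an instance of M\"untz's formula~\cite[Sec.~2.11]{Titchmarsh}, continued to the trivial zero $\zeta(-2)=0$ of the zeta function. We derive it directly.

\begin{lemma}\label{lem:zeta}
For every cascade of order $m\ge4$, there exists $T_0>0$ with $U'(T_0)>0$.
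\end{lemma}
\begin{proof}
Extended by zero to $t<0$, the function $h$ belongs to $C^2(\mathbb R)$ and has $h(0)=h''(0)=0$. Its Fourier transform is $G(\ii\omega)=O(\omega^{-4})$, where $G(s)=g/\prod_i(s+a_i)$. Poisson summation gives
\[
U(T)=G(0)+2\sum_{k\ge1}\operatorname{Re}G(2\pi\ii k/T).
\]
In particular, $U(0^+)=G(0)>0$. Substituting $\omega=2\pi k/T$ in the $k$-th term, we get
\[
\int_0^\infty\!\frac{U(T)-G(0)}{T^4}\,dT=\sum_{k\ge1}\frac2{(2\pi k)^3}\int_0^\infty\!\omega^2\operatorname{Re}G(\ii\omega)\,d\omega,
\]
where the sum and the integrals converge absolutely. By Fourier inversion, the last integral is $-\pi h''(0)=0$. The integrand on the left is negative for large $T$, so $U(T)>U(0^+)$ for some $T$. The mean value theorem completes the proof.
\end{proof}

\paragraph{Decay of a transit-time density beyond its mean}
Related estimates for the modes of convolutions of gamma densities appear in~\cite{RS15}. We need the following one.

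\begin{lemma}\label{lem:decay}
Let $f$ be the density of a sum of $n\ge1$ independent exponential variables with means $\tau_1,\dots,\tau_n$, and let $d=\sum\tau_i$. Then $f'(t)\le-f(t)/d$ for all $t\ge d$.
\end{lemma}
\begin{proof}
Equality holds for $n=1$, so let $n\ge2$, in which case $f(0)=0$. Convolution preserves log-concavity~\cite{Ibragimov}. Hence $f'/f$ is nonincreasing, and only $t=d$ has to be considered.

Put $w(t)=(t-d)f(t)$. The Laplace transforms satisfy $\hat f(s)=\prod_i(1+\tau_is)^{-1}$ and
\[
\hat w=-\hat f'-d\hat f=-s\hat fV,\qquad V(s)\triangleq\sum_i\frac{\tau_i}{s+1/\tau_i}.
\]
One has $V'<0$ at real points other than the poles. Thus $V$ has one simple zero $s_j$ between any two neighboring poles, and a degree count shows that it has no other zeros. As $V(s)\sim d/s$ at infinity,
\[
\frac d{V(s)}=s+r_0-\sum_{j\ge1}\frac{r_j}{s-s_j},\qquad r_j=-\frac d{V'(s_j)}>0,
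\]
with $r_0\in\mathbb R$ and a finite, possibly empty, sum. Multiply by $\hat w$ and invert the transforms, using $f(0)=w(0)=0$:
\[
-d\,f'(t)=w'(t)+r_0w(t)-\sum_{j\ge1}r_j\int_0^t\e^{s_j(t-u)}w(u)\,du.
\]
Since $w(d)=0$, $w'(d)=f(d)$, and $w\le0$ on $[0,d]$, this gives $-d\,f'(d)\ge f(d)$.
\end{proof}

\paragraph{Two elementary estimates}
For $a>0$, define
\[
b(a)\triangleq\frac a{\e^a-1},\quad \rho(a)\triangleq-\frac{b''(a)}{b'(a)},\quad \eta(a)\triangleq-\frac{b(a)}{b'(a)}.
\]
From $-b'/b=\frac12+\frac12\coth\frac a2-\frac1a>\frac12$, one has $b'<0$ and $0<\eta<2$. The expansion $b=1-a/2+a^2/12+\dots$ gives $\rho(0^+)=1/3$.

\begin{lemma}\label{lem:elem}
For $0<a\le3$, one has $\rho=\rho(a)\ge\frac13+\frac a{10}$ and
\begin{equation}\label{eq:elem}
\int_{1/3}^1\bigl[\e^{az}(\rho-z)+\rho(3z-1)\bigr]\e^{3(1-z)}dz\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is equivalent to the nonnegativity of
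\begin{align*}
E(a)&\triangleq\e^{-a}(\e^a-1)^3\bigl[30b''+(10+3a)b'\bigr]\\
&=(-3a^2+23a-50)\e^a+(10+3a)\e^{-a}\\
&\quad+3a^2+34a+40.
\end{align*}
Here $E(0)=E'(0)=E''(0)=0$. For $n\ge3$, the derivative $E^{(n)}(0)$ equals $-(n-3)(3n-20)$ if $n$ is odd and $-(n-5)(3n-8)$ if $n$ is even. It is nonnegative for $n\le5$ and negative for $n\ge6$, so $E(a)/a^5$ decreases on $(0,\infty)$. Since $\e^3<21$, we have $E(3)>169-8\e^3>0$. Hence $E>0$ on $(0,3]$.

The integral in~\eqref{eq:elem} increases with $\rho$, so we may replace $\rho$ by $\frac13+\frac a{10}$. Let $M_n=\int_{1/3}^1z^n\e^{3(1-z)}dz$. When the integral is expanded in powers of $a$, the constant term cancels, leaving $\sum_{n\ge1}q_na^n/n!$ with
\begin{align*}
q_1&=\tfrac{19}{30}M_1-M_2,\\
q_n&=\tfrac13M_n+\tfrac n{10}M_{n-1}-M_{n+1},\qquad n\ge2.
\end{align*}
Integration by parts gives $3M_0=\e^2-1$ and $3M_n=3^{-n}\e^2-1+nM_{n-1}$. To within $10^{-4}$, the numbers $M_1,\dots,M_6$ are therefore
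\[
1.1976,\ \ 0.7387,\ \ 0.4966,\ \ 0.3592,\ \ 0.2755,\ \ 0.2210.
\]
Thus $q_1>0.019$, $q_2>-0.012$, and $q_3,q_4,q_5>0.02$. The sequence $M_n$ decreases, so $q_6\ge\frac35M_5-\frac23M_6>0$, and $q_n\ge(\frac n{10}-\frac23)M_n>0$ for $n\ge7$. For $a\le3$, the series is at least $a(0.019-0.006a)>0$.
\end{proof}

\paragraph{Monotonicity of $U$ in every order}

\begin{lemma}\label{lem:dwell}
For every cascade, $U'(T)\le0$ whenever $T>0$ and $T\ge\min\{\mu,3\mu_f\}$. For each $\sigma\in(0,1)$, the inequality $U'(T)>0$ holds for some cascade and some $T>\sigma\mu$, and also for some cascade and some $T>3\sigma\mu_f$.
\end{lemma}
\begin{proof}
\emph{Step 1: $m\le3$.} Summing the series $L_0,\dots,L_3$ gives
\begin{gather*}
\varepsilon_1(x)=1-\frac x{1-\e^{-x}},\qquad \varepsilon_2(x)=2-x\coth\frac x2,\\
\varepsilon_3(x)=3-\frac{x(2+\cosh x)}{\sinh x}.
\end{gather*}
The first two are clearly negative. So is the third, because
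\[
x(2+\cosh x)-3\sinh x=\sum_{n\ge2}\frac{(2n-2)x^{2n+1}}{(2n+1)!}.
\]
By Lemma~\ref{lem:avg}, $U'\le0$ everywhere.

\emph{Step 2: $T\ge\mu$.} The function $h$ is a positive multiple of a density from Lemma~\ref{lem:decay} with mean $\mu$. Thus $h(t)+th'(t)\le(1-t/\mu)h(t)\le0$ for $t\ge\mu$, and all terms of~\eqref{eq:Uprime} are nonpositive.

\emph{Step 3: $m\ge4$ and $T\ge3\mu_f$; a formula for $U'$.} Rescale time so that $T=1$. Let $f$ be the transit-time density of the cascade with its two slowest compartments removed. Its mean is $d=\mu_f\le1/3$. Applying~\eqref{eq:HG} to the removed compartments shows that $h$ is a positive mixture of the convolutions $h_a*f$, where $h_a(t)=t\e^{-at}$ and $a>0$. As~\eqref{eq:Uprime} is linear in $h$, it suffices to treat $h=h_a*f$ for an arbitrary $a>0$.

Since $h_a(0)=0$, one has $h'=h_a'*f$, and
\[
U'(1)=\int_0^\infty f(z)\sum_{k>z}\bigl[h_a(k-z)+kh_a'(k-z)\bigr]dz.
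\]
Write $z=n+u$ with an integer $n\ge0$ and $0\le u<1$, and let $k=n+j$ with $j\ge1$. The summand becomes
\[
\e^{au}\e^{-aj}\bigl[2j-aj^2+u(aj-1)+n(1-aj+au)\bigr].
\]
Using $b=\sum_ja\e^{-aj}$, $b'=\sum_j(1-aj)\e^{-aj}$, and $b''=\sum_j(aj^2-2j)\e^{-aj}$, we arrive at
\begin{equation}\label{eq:phi}
\begin{gathered}
U'(1)=-b'(a)\int_0^\infty\varphi(z)f(z)\,dz,\\
\varphi(n+u)\triangleq\e^{au}\bigl[u-\rho+n(\eta u-1)\bigr].
\end{gathered}
\end{equation}
This formula does not use the bound on $d$.

If $a\ge3$, the mean transit time is $2/a+d\le1$, and Step~2 applies. Let $a<3$ and put
\[
\chi(z)\triangleq\varphi(z)-\rho(3z-1).
\]
Since $d\le1/3$, one has $\int\varphi f\le\int\chi f$. It remains to prove that $\int_0^\infty\chi f\le0$.

\emph{Step 4: estimates of $\chi$.} For $0\le z\le1/3$, the bound $\rho\ge1/3$ gives $\e^{az}(\rho-z)\ge\rho-z\ge\rho(1-3z)$. Hence $\chi\le0$ on $[0,1/3]$. We claim next that
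\begin{equation}\label{eq:J}
J(\ell)\triangleq\int_{1/3}^\ell\chi(z)\e^{-3z}dz\le0\qquad\forall\ell\ge1/3.
\end{equation}
On $[1/3,1)$, the function $\chi(z)=\e^{az}(z-\rho)-\rho(3z-1)$ is negative for $z\le\rho$ and convex for $z\ge\rho$. It therefore changes sign at most once, from minus to plus. As $J(1/3)=0$ and $J(1)\le0$ by~\eqref{eq:elem}, the claim holds for $\ell\le1$.

Now let $n\ge1$ and $0<\bar u\le1$. The weight $\e^{(a-3)u}$ is decreasing, so the weighted mean of $u$ over $[0,\bar u]$ is at most $1/2$. In view of $0<\eta<2$, this gives
\[
\int_0^{\bar u}\varphi(n+u)\e^{-3u}du\le\int_0^{\bar u}\bigl(\tfrac12-\rho\bigr)\e^{au}\e^{-3u}du.
\]
By Lemma~\ref{lem:elem}, for $0\le u\le1$,
\begin{align*}
\bigl(\tfrac12-\rho\bigr)\e^{au}&\le\tfrac1{10}\max\bigl\{\tfrac53-a,0\bigr\}\e^a\le\tfrac1{10}\e^{2/3}\\
&<\tfrac23\le\rho\bigl(3(n+u)-1\bigr).
\end{align*}
Thus $J(n+\bar u)\le J(n)$, and~\eqref{eq:J} follows by induction.

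By Lemma~\ref{lem:decay} and $d\le1/3$, the positive function $\tilde f(z)=\e^{3z}f(z)$ is nonincreasing on $[1/3,\infty)$. Integration by parts yields
\[
\int_{1/3}^\ell\chi f\,dz=J(\ell)\tilde f(\ell)-\int_{1/3}^\ell J\tilde f'\,dz\le0.
\]
Letting $\ell\to\infty$ and adding the integral over $[0,1/3]$ proves that $U'(1)\le0$.

\emph{Step 5: optimality.} Fix $t>\ln2$. Since $L_{m-1}(x)\ge\e^{-x}$ and $k\le2^{k-1}$,
\[
1\le\frac{L_m(tm)}{L_{m-1}(tm)}\le\sum_{k\ge1}(2\e^{-t})^{m(k-1)}\xrightarrow[m\to\infty]{}1.
\]
Consequently,
\begin{equation}\label{eq:limit}
\varepsilon_m(tm)/m\to1-t\qquad(t>\ln2).
\end{equation}
Take $\max\{\sigma,\ln2\}<t<1$ and all $a_i=1$, so that $\mu=m$. For large $m$, Lemma~\ref{lem:avg} gives $U'(t\mu)>0$.

For the second constant, choose $d\in(1/3,1)$ with $3\sigma d<1$. Then choose $a$ so small that $\rho(a)<d$, that is, $\varphi(d)>0$. Consider a cascade with two rates equal to $a$ and $l$ rates equal to $l/d>a$, for which $\mu_f=d$. The density $f$ in~\eqref{eq:phi} has mean $d$ and variance $d^2/l$. The function $\varphi$ is continuous at $d$ and grows at most linearly, so $\int\varphi f\to\varphi(d)$ as $l\to\infty$. Hence $U'(1)>0$ for large $l$.
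\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}
Solving the fixed-point equations of~\eqref{eq:Q} for the state gives
\begin{equation}\label{eq:fp}
x_r^*=\frac v{a_r}-\frac{\lambda^*}{\e^{a_rT^*}-1},\quad
X^*=\beta\lambda^*\sum_{k\ge1}\e^{kAT^*}B.
\end{equation}
If $\lambda^*=0$, then $x_r^*>0$, contrary to~\eqref{eq:adm}. Thus $x_r^*\ge\lambda^*>0$ and $X^*>0$. Moreover, $\lambda^*=\Lambda(y^*)$ and $x_r^*=P(y^*)$, so $y^*$ determines the fixed point and $H(y^*)=0$.

Conversely, let $H(y^*)=0$. As $H(0)=F(v/a_r,0)>0$, one has $y^*>0$, and then $P(y^*)>0$. With $T^*=\Phi(y^*)$ and $\lambda^*=\Lambda(y^*)$, the state~\eqref{eq:fp} satisfies $CX^*=y^*$ and $F(x_r^*,y^*)=\lambda^*$. It is therefore a fixed point.

The function $R$ is bounded on $[\Phi(0),\infty)$, and $F(P(\theta),\theta)\le v/a_r$. Hence $H(\theta)\to-\infty$ as $\theta\to\infty$, and the zeros of the continuous function $H$ form a nonempty compact set.

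For monotonicity, we combine an identity from~\cite{PM26} with the standard comparison of extreme solutions~\cite{MR94}. Let $\tilde P,\tilde H$ correspond to a larger $v$ or a smaller $a_r$. At any $\theta$ with $H(\theta)\ge0$, condition~\eqref{eq:adm} gives $P(\theta)>0$ and
\[
0\le P(\theta)-\Lambda(\theta)=\frac1{a_r}\left(v-\frac{a_r\Lambda(\theta)}{1-\e^{-a_r\Phi(\theta)}}\right).
\]
Since $a_r/(1-\e^{-a_rT})$ increases with $a_r$, it follows that $\tilde P(\theta)>P(\theta)$ and $\tilde H(\theta)\ge H(\theta)$. So $\tilde H$ is positive to the left of the least zero of $H$, and nonnegative at the greatest zero. Neither extreme zero can then decrease, and the same holds for $T^*=\Phi(y^*)$. If $F$ is strictly increasing in $\xi\ge0$, then $\tilde H>0$ at both extreme zeros of $H$, and both increase strictly.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:crit}}
A subscript $j=1,2$ denotes the value of a function at $\theta_j$. By the definitions,
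\begin{equation}\label{eq:Sdiff}
S_\kappa(\theta_2)-S_\kappa(\theta_1)=\Lambda_2-\Lambda_1-\kappa(P_2-P_1).
\end{equation}

\paragraph*{Sufficiency}
If $S_\kappa$ is strictly increasing, then so is $\Lambda=S_\kappa/(1+\kappa c)$. For two zeros $\theta_1<\theta_2$ of $H$, we would have
\[
0<\Lambda_2-\Lambda_1\le F(P_2,\theta_1)-F(P_1,\theta_1).
\]
This forces $P_2>P_1$ and $\Lambda_2-\Lambda_1\le\kappa(P_2-P_1)$, whereas~\eqref{eq:Sdiff} is positive.

\paragraph*{Necessity}
Let $\theta_1<\theta_2$ and $S_\kappa(\theta_2)\le S_\kappa(\theta_1)$; then $\theta_1>0$. If $\Lambda_1>\Lambda_2$, use $\Lambda(0)=0$ to move $\theta_1$ down to a positive point where $\Lambda=\Lambda_2$. The inequality for $S_\kappa$ still holds, because $c$ is nonincreasing. By~\eqref{eq:Sdiff}, we may therefore assume that
\[
0\le\Lambda_2-\Lambda_1\le\kappa(P_2-P_1).
\]
These relations do not involve $v$. Take $v$ so large that $\min\{1,\kappa\}P_1\ge\Lambda_2$. Let $F$ be independent of $\theta$, interpolate linearly between $(0,0)$, $(P_1,\Lambda_1)$, and $(P_2,\Lambda_2)$, and be constant for $\xi\ge P_2$. The last two nodes may coincide. Then $F\in\mathcal F_\kappa$ and $H(\theta_1)=H(\theta_2)=0$.\hfill$\blacksquare$

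\subsection{Proof of Proposition~\ref{prop:const}}
For $m\le3$, we have shown that $\varepsilon_m<0$ and $\varepsilon_m(0^+)=0$, so $\alpha_m=0$. For $m\ge4$, Lemmas~\ref{lem:avg} and~\ref{lem:zeta} give $\alpha_m>0$.

For the upper bound, consider the probability weights $w_k=k^{m-1}\e^{-kx}/L_{m-1}(x)$, $k\ge1$, with mean $K=L_m(x)/L_{m-1}(x)\ge1$. The function $k(1+1/k)^m$ is convex for $k>0$ by the binomial expansion. Jensen's inequality yields
\begin{align*}
K>\sum_{k\ge1}(k+1)w_{k+1}&=\e^{-x}\sum_{k\ge1}w_k\,k(1+1/k)^m\\
&\ge\e^{-x}K(1+1/K)^m.
\end{align*}
Hence $xK>mK\ln(1+1/K)\ge m\ln2$, that is, $\varepsilon_m(x)<(1-\ln2)m$. The limit of $\alpha_m/m$ follows by letting $t\downarrow\ln2$ in~\eqref{eq:limit}.

Finally, $p_\kappa(s)$ increases with $\kappa$, while $p_\kappa(s)/\kappa$ decreases. The claims on $\delta_\kappa$ follow from $p_2(s)=s/\sinh s<1$ and
\[
p_\kappa(s)=1+\Bigl(\frac12-\frac1\kappa\Bigr)s+O(s^2),\qquad s\to0.
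\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:crit}, $\kappa$-regularity means that $S_\kappa$ is strictly increasing for every $a_r>0$. Write
\[
\beta S_\kappa(\theta)=\frac\theta{W(\Phi(\theta))},\quad
W(T)\triangleq R(T)\frac{\e^{a_rT}-1}{\e^{a_rT}-1+\kappa}.
\]
Logarithmic differentiation separates the contributions of the cascade and the pool:
\begin{equation}\label{eq:W}
\frac{TW'(T)}{W(T)}=\frac{TU'(T)}{U(T)}+p_\kappa(a_rT)-1.
\end{equation}
Denote $\gamma=\alpha_m+\delta_\kappa\ge0$.

\paragraph*{Statement 1), sufficiency}
By Lemma~\ref{lem:avg}, expression~\eqref{eq:W} is at most $\gamma$. Thus $T^\gamma/W(T)$ is nondecreasing. Being analytic and unbounded, it is strictly increasing. Consider the factorization
\[
\beta S_\kappa(\theta)=\frac\theta{\Phi(\theta)^\gamma}\cdot\frac{\Phi(\theta)^\gamma}{W(\Phi(\theta))}
\]
and let $0<\theta_1<\theta_2$. If $\Phi(\theta_1)<\Phi(\theta_2)$, the second factor increases strictly, and the first does not decrease by~\eqref{eq:main}. If $\Phi(\theta_1)=\Phi(\theta_2)$, then $S_\kappa(\theta_2)/S_\kappa(\theta_1)=\theta_2/\theta_1>1$. As $S_\kappa(0)=0$, the function $S_\kappa$ is strictly increasing on $\mathbb R_+$.

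The same argument, with $R$ and $\alpha_m-1$ in place of $W$ and $\gamma$, shows that $\Lambda$ is strictly increasing whenever $\theta\,\Phi(\theta)^{1-\alpha_m}$ is nondecreasing.

\paragraph*{Statement 1), necessity}
Suppose that~\eqref{eq:main} fails. Then $\gamma>0$, and there exist $0<\theta_1<\theta_2$ and $\gamma'\in(0,\gamma)$ such that
\begin{equation}\label{eq:viol}
\gamma'\ln\frac{\Phi(\theta_2)}{\Phi(\theta_1)}>\ln\frac{\theta_2}{\theta_1}.
\end{equation}
By the definition of $\gamma$ and continuity, there are $x,s>0$ and $\bar t>1$ with
\[
\varepsilon_m(tx)+p_\kappa(ts)-1>\gamma'\qquad\forall t\in[1,\bar t].
\]
Both sides of~\eqref{eq:viol} are additive over subintervals, so the inequality holds on at least one half of $[\theta_1,\theta_2]$. After repeated bisection, the numbers $T_j=\Phi(\theta_j)$ satisfy $1<T_2/T_1\le\bar t$.

Choose $a_1=\dots=a_m=x/T_1$ and $a_r=s/T_1$. By Lemma~\ref{lem:avg}, expression~\eqref{eq:W} exceeds $\gamma'$ on $[T_1,T_2]$. Hence
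\[
W(T_2)/W(T_1)>(T_2/T_1)^{\gamma'}>\theta_2/\theta_1,
\]
which means that $S_\kappa(\theta_2)<S_\kappa(\theta_1)$.

\paragraph*{Statement 2)}
If $m\le3$ and $\kappa\le2$, then $\gamma=0$ and statement 1) applies.

For the converse, suppose that $W'(T_0)>0$ for some $T_0$ and $a_r$. Pick $T_1>T_0$ with $W(T_1)>W(T_0)$, and a function $\Phi$ with values in $[T_0,T_1]$ such that $\Phi(W(T_j))=T_j$ for $j=0,1$. Then $S_\kappa=1/\beta$ at both points $W(T_j)$. This gives a pair with $\Phi(0)\ge T_0$ that is not $\kappa$-regular.

If $m\ge4$, take $T_0$ with $U'(T_0)>0$ from Lemma~\ref{lem:zeta}. Since $p_\kappa(0^+)=1$, formula~\eqref{eq:W} gives $W'(T_0)>0$ for small $a_r$. If $\kappa>2$, fix $s$ with $p_\kappa(s)>1$ and set $a_r=s/T_0$. By Lemma~\ref{lem:avg} and~\eqref{eq:W}, $W'(T_0)>0$ for small $T_0$.

\paragraph*{Statement 3)}
For $\kappa\le2$, one has $p_\kappa\le1$. Under~\eqref{eq:dwell}, Lemma~\ref{lem:dwell} and~\eqref{eq:W} show that $W$ is nonincreasing on $[\Phi(0),\infty)$ for every $a_r$. Thus $S_\kappa$ is strictly increasing. To prove optimality, apply the construction from statement 2) to the cascades and the points with $U'>0$ provided by Lemma~\ref{lem:dwell}.\hfill$\blacksquare$

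\subsection{Proof of Theorem~\ref{thm:multi}}
By Lemma~\ref{lem:zeta}, there are $T_1<\dots<T_N$ for which the numbers $\theta_j=\beta vU(T_j)$ increase strictly. Choose pairwise disjoint intervals $I_j=[\theta_j^-,\theta_j^+]\subset(0,\infty)$ with $\theta_j^-<\theta_j<\theta_j^+$. Let $\Phi:\mathbb R_+\to[T_1,T_N]$ be smooth, nondecreasing, and equal to $T_j$ on $I_j$. For $\theta\in I_j$,
\[
a_rP(\theta)\xrightarrow[a_r\to0]{}v-\frac{\Lambda(\theta)}{T_j}=v\Bigl(1-\frac\theta{\theta_j}\Bigr).
\]
Thus $P(\theta_j^-)\to+\infty$ and $P(\theta_j^+)\to-\infty$, while $\Lambda$ does not depend on $a_r$. Under the assumption on $F$, for all small $a_r$,
\[
H(\theta_j^-)>0>H(\theta_j^+),\qquad j=1,\dots,N.
\]
So $H$ has a zero in the interior of each $I_j$ and in each of the $N-1$ gaps between them. By Proposition~\ref{prop:exist}, this proves statement 1).

Let $F(\xi,\theta)=\kappa\xi$. Near a fixed point with $y^*$ in the interior of $I_j$, the map~\eqref{eq:Q} is affine, with the Jacobian
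\[
\begin{bmatrix}
(1-\kappa)\e^{-a_rT_j}&0\\
\beta\kappa\,\e^{AT_j}B&\e^{AT_j}
\end{bmatrix}.
\]
Its eigenvalues $(1-\kappa)\e^{-a_rT_j}$ and $\e^{-a_iT_j}$ lie in $[0,1)$, which proves statement 2).\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{VKL09}
J.~D. Veldhuis, D.~M. Keenan, P.~Y. Liu, A.~Iranmanesh, P.~Y. Takahashi, and A.~X. Nehra, ``The aging male hypothalamic-pituitary-gonadal axis: Pulsatility and feedback,'' \emph{Mol. Cell. Endocrinol.}, vol.~299, pp.~14--22, 2009.

\bibitem{Aut09}
A.~Churilov, A.~Medvedev, and A.~Shepeljavyi, ``Mathematical model of non-basal testosterone regulation in the male by pulse modulated feedback,'' \emph{Automatica}, vol.~45, no.~1, pp.~78--85, 2009.

\bibitem{PRM24}
A.~V. Proskurnikov, H.~Runvik, and A.~Medvedev, ``Cycles in impulsive Goodwin's oscillators of arbitrary order,'' \emph{Automatica}, vol.~159, art.~111379, 2024.

\bibitem{PM26}
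A.~V. Proskurnikov and A.~Medvedev, ``Pulsatile endocrine regulation with a releasable hormone pool: Impulsive feedback model,'' arXiv:2611.13277, 2026.

\bibitem{DeBoor2005}
C.~de~Boor, ``Divided differences,'' \emph{Surveys in Approximation Theory}, vol.~1, pp.~46--69, 2005.

\bibitem{Titchmarsh}
E.~C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd~ed. Oxford University Press, 1986.

\bibitem{RS15}
F.~Roosta-Khorasani and G.~J. Sz\'ekely, ``Schur properties of convolutions of gamma random variables,'' arXiv:1601.04731, 2016.

\bibitem{Ibragimov}
I.~A. Ibragimov, ``On the composition of unimodal distributions,'' \emph{Theory Probab. Appl.}, vol.~1, no.~2, pp.~255--260, 1956.

\bibitem{MR94}
P.~Milgrom and J.~Roberts, ``Comparing equilibria,'' \emph{American Economic Review}, vol.~84, no.~3, pp.~441--459, 1994.

\end{thebibliography}
\end{document}
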